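# Tight Fingerprint Bounds for Many Highly Similar Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

Bachrach and Porat approximate the Jaccard similarity of two streams, known to be at least $t>\frac12$, with relative error $\epsilon$ and failure probability $\delta$, using fingerprints of $O(\frac{(1-t)^2}{\epsilon^2}\log\frac1{1-t}\log\frac1\delta)$ bits. We remove both the factor $\log\frac1{1-t}$ and the restriction to two streams. If the joint similarity $|A_1\cap\dots\cap A_r|/|A_1\cup\dots\cup A_r|$ is at least $t$ and $\epsilon\le1-t$, then $O(\frac{(1-t)^2}{\epsilon^2}\log\frac1\delta)$ bits per stream suffice to approximate it, for any number $r$ of streams. If only the pairwise similarities are known to be at least $t$, the optimal size is larger by a factor $\Theta(r\log r)$, provided that $r\le\frac1{2(1-t)}$, $\epsilon\le\frac{1-t}{2000}$ and the universe is large. As in the earlier work, streams have known length and no repeated items, the shared hash functions are not counted, and an item costs constant time in each of $O(\log\frac1\delta)$ repetitions. Given fully random hashing and sufficiently small $1-t$ and $\epsilon/(1-t)$, we also reduce the leading constant of parity sketches for two streams by a fifth.

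## 1. Introduction

A fingerprint replaces a long stream by a few bits from which some relation to other streams can later be estimated. Recommender systems and duplicate detectors use fingerprints for Jaccard similarity, and they need precise answers mainly for sets that are nearly equal. Bachrach and Porat [2] showed that this restriction saves a great deal of space. For two streams of similarity at least $t$, their fingerprint has $O(\frac{(1-t)^2}{\epsilon^2}\log\frac1{1-t}\log\frac1\delta)$ bits. They asked whether it can be made smaller and whether the approach generalizes.

Nearly equal sets often come in groups. A crawler holding many versions of a page may ask how much content all of them share, or how much appears in most of them. Pairwise similarities do not determine these quantities, even for three sets. In this paper we show that the quadratic saving of [2] extends to such questions, and we determine how the cost depends on the similarity of the group.

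**Preliminaries and Paper Outline:** Let $A_1,\dots,A_r$, with $r\ge2$, be nonempty subsets of a universe $U$, with union $A_\cup$ and intersection $A_\cap$. Their *joint similarity* is $J=|A_\cap|/|A_\cup|$. For $\frac12\le s\le t<1$, the family is *$(t,s)$-similar* if every pair has Jaccard similarity at least $t$ and $J\ge s$. Throughout,
$$\gamma=1-t,\qquad \Gamma=1-s,\qquad 0<\delta\le\tfrac13 .$$
When $s=t$ the promise is just $J\ge t$. The problem of [2] is the case $s=t$, $r=2$.

Let $b(u)\in\{0,1\}^r$ record which sets contain $u$. For $f:\{0,1\}^r\to\{0,1\}$, let $\mu_f$ be the fraction of $u\in A_\cup$ with $f(b(u))=1$. This covers every set expression, and $J=\mu_{\mathrm{AND}}$.

We use the model of [2]. Each set is a stream without repetitions whose length is known in advance. It is fingerprinted on its own, using shared hash functions whose storage is not counted. The sets and $f$ do not depend on these functions, and $f$ is needed only at estimation time. A machine word has $\Omega(\log(|U|/\epsilon))$ bits.

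Our main result (Theorem 3) is that for $\epsilon\le\gamma$, fingerprints of
$$O\Big(\frac{\gamma\Gamma}{\epsilon^2}\log\frac{2\Gamma}{\gamma}\log\frac1\delta\Big)\tag{1}$$
bits give $J$ with relative error $\epsilon$, and any $\mu_f$ with additive error $\epsilon$. This holds for $(t,s)$-similar families of up to $2^{\gamma\Gamma/\epsilon^2}$ sets, and for any number of sets when $s=t$.

Section 3 reduces the problem to a sum over the elements on which the sets disagree, and Section 4 constructs the fingerprint. Section 5 shows that (1) is optimal up to a constant factor when $\epsilon\le\Gamma/2000$, the universe is large, and families of $\lfloor\Gamma/\gamma\rfloor+1$ sets are allowed. Section 6 improves the leading constant for $s=t$, assuming fully random hashing and sufficiently small $\gamma$, $\epsilon/\gamma$ and $(\epsilon/\gamma)^2\log r$.

## 2. Related Work

For two streams, the order $\gamma^2/\epsilon^2$ is already reached by parity sketches. Kushilevitz, Ostrovsky and Rabani [14] introduced them for Hamming distance, and the Odd Sketch of Mitzenmacher, Pagh and Pham [17] applies them to high Jaccard similarity. Lower bounds for Hamming distance [10] show that this order is optimal. For two streams our gain over the state of the art is therefore in the constant. The asymptotic gain concerns three or more streams.

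For several sets there are three-way $b$-bit minwise hashing [15], sketches for set expressions [7], and bounds on summaries for intersection size [19]. None of these has the quadratic saving. Xiao et al. [25] extend the Odd Sketch to several sets through symmetric differences, but we know of no bound like (1) for that method. Parity meets an obstacle here. The symmetric difference of an odd number of similar sets is almost as large as the sets themselves, while even subfamilies cannot distinguish a membership pattern from its complement.

The strongest baseline we know is to sample elements, give them short hashed names, and apply multi-party set reconciliation [16]; see [12] for a recent reconciliation sketch. This pays $\log(2\Gamma/\epsilon)$ bits per name, in order to make collisions rare. We allow a constant collision rate and cancel its effect in the estimator.

| Method | Streams | Time per element | Fingerprint size |
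|---|---|---|---|
| This paper, $s=t$ | any number | $O(1)$ | $O(\gamma^2/\epsilon^2)$ |
| This paper, $s\le t$ | $\le2^{\gamma\Gamma/\epsilon^2}$ | $O(1)$ | $O(\frac{\gamma\Gamma}{\epsilon^2}\log\frac{2\Gamma}\gamma)$ |
| Bachrach and Porat [2] | 2 | $O(1)$ | $O(\frac{\gamma^2}{\epsilon^2}\log\frac1\gamma)$ |
| Odd Sketch [17] | 2 | as MinHash | $O(\gamma^2/\epsilon^2)$ |
| $b$-bit hashing [15] | 3 | as MinHash | $O(\Gamma/\epsilon^2)$ |
| Sampling and reconciliation | $\le2^{\gamma\Gamma/\epsilon^2}$ | $O(1)$ | $O(\frac{\gamma\Gamma}{\epsilon^2}\log\frac{2\Gamma}\epsilon)$ |

*Table 1: Fingerprints for constant $\delta$ and $\epsilon\le\gamma$. Times exclude final compression.*

Several ingredients are borrowed. Sampling into buckets and synchronizing scales follow [2]. Modular counters and limited independence are used for distinct elements in [11]. Our estimator adapts the logarithmic series used to invert compound Poisson laws [5], and Wang [23] analyzes group-valued counters through characters, as we do in Section 6. Compressing two correlated vectors by the same linear map is due to Körner and Marton [13].

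The lower bound uses strong data processing [1], which Hadar et al. [8] applied to two-party correlation estimation. Related multi-party bounds concern distinct elements [24] and set disjointness [4]. The latter also contains the logarithm of the number of players.

## 3. Joint Similarity Using Sums over Disputed Elements

Call the elements of $D=A_\cup\setminus A_\cap$ *disputed*, and let $d=|D|$. In a $(t,s)$-similar family $|A_\cup|\le2|A_i|$ for every $i$. Hence all sizes are within a factor of two, and for all $i,j$,
$$d\le2\Gamma|A_i|,\qquad |A_1\triangle A_j|\le2\gamma|A_i|.\tag{2}$$

**Definition 1 (Signatures and weights).** The *signature* of $u$ is $v(u)=(b_j(u)-b_1(u))_{j\le r}\in\mathbb Z_3^r$. A *weight* is a function $\phi:\mathbb Z_3^r\to[-1,1]$ with $\phi(0)=0$. Its *sum* is $\Phi=\sum_{u\in D}\phi(v(u))$.

An undisputed element has signature zero. For a disputed element, the nonzero entries are all $+1$ if $u\notin A_1$ and all $-1$ if $u\in A_1$. Its signature therefore determines $b(u)$. This is the reason for working modulo three.

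**Theorem 1 (Set expressions from two sums).** *For every $f$ there are two weights, with sums $\Phi_f$ and $\Phi_\cup$, such that estimates of $\Phi_f/|A_1|$ and $\Phi_\cup/|A_1|$ within $\epsilon/4$ give an estimate of $\mu_f$ within $\epsilon/2$.*

*Proof.* Let $\mathbf 1$ be the all-ones vector. On the signature of a nonconstant membership vector $b$, put $\phi_f=f(b)-f(\mathbf 1)b_1$ and $\phi_\cup=1-b_1$. Let both weights vanish elsewhere. With $x=\Phi_f/|A_1|$ and $y=\Phi_\cup/|A_1|\ge0$,
$$\mu_f=\frac{f(\mathbf 1)+x}{1+y}.$$
Substitute the estimates $\hat x,\hat y$, replacing $\hat y$ by zero if it is negative. The error is
$$\frac{|(\hat x-x)-\mu_f(\hat y-y)|}{1+\hat y}\le\frac\epsilon2.\qquad\square$$

Since $J\ge\frac12$, additive error $\epsilon/2$ in $J$ is relative error at most $\epsilon$.

## 4. Fingerprints for Sums over Disputed Elements

Assume $\epsilon\le\gamma$. We construct a block that succeeds with probability at least $\frac{13}{16}$. The median over $O(\log\frac1\delta)$ independent blocks then fails with probability at most $\delta$, by Hoeffding's inequality.

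**Choosing a common scale:** Let $N_A$ be the least power of two that is at least $|A|$. A set $A$ builds its blocks for both parameters $N=N_A$ and $N=2N_A$, and records $\log_2N_A\bmod3$. Within a similar family the $N_{A_j}$ take at most two adjacent values. Thus every set has built blocks for $N=\max_jN_{A_j}$, and the recorded residues identify them. From now on $N$ is this common parameter. It satisfies $|A_j|\le N<4|A_j|$.

### 4.1. The Block Fingerprint

Let $m$ be the least power of two that is at least $(7000\Gamma/\epsilon)^2$, and let $L=\log_2m$. Let $P$ be the least power of two that is at least $\max(m,32\Gamma N)$, and let $p=1/P$. By (2),
$$d\le2\Gamma N,\qquad pd\le\tfrac1{16}.$$

**Definition 2 (Bucket counters).** Choose a shared hash function $h:U\to\{1,\dots,P\}$. For $i\le m$, the counter $a_i(A)\in\mathbb Z_3$ is the number of $u\in A$ with $h(u)=i$, modulo three.

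Subtracting the counters of $A_1$ cancels the undisputed elements:
$$W_i:=\big(a_i(A_j)-a_i(A_1)\big)_{j\le r}=\sum_{u\in D,\ h(u)=i}v(u).$$
A bucket may contain several signatures, and we cannot separate them. We can, however, create further collisions by merging buckets. The estimator measures their effect and extrapolates back to no collisions.

**Definition 3 (Estimator).** For a set $I$ of buckets, let
$$X_I=\sum_{S\subseteq I}(-1)^{|I\setminus S|}\,\phi\Big(\sum_{i\in S}W_i\Big).$$
For each $k\le L$, fix $n_k=\lfloor m/k\rfloor$ disjoint sets of $k$ buckets, and let $T_k$ be the average of $X_I$ over them. The estimator is
$$\hat\Phi=P\sum_{k=1}^L\frac{(-1)^{k+1}}k\,T_k .$$

Note that $|X_I|\le2^{|I|}$. Also $X_I=0$ if $W_i=0$ for some $i\in I$, since the terms then cancel in pairs. We first analyze a fully random $h$.

**Lemma 1 (Bias).** *For fully random $h$, $|E\hat\Phi-\Phi|\le d/m$.*

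*Proof.* Consider the polynomial
$$g(x)=\sum_{S\subseteq D}x^{|S|}(1-x)^{d-|S|}\,\phi\Big(\sum_{u\in S}v(u)\Big).$$
It has degree at most $d$, and $g'(0)=\Phi$ because $\phi(0)=0$. A union of $j$ buckets receives each disputed element independently with probability $jp$. Hence $EX_I=\Delta^{|I|}g(0)$, where $\Delta g(x)=g(x+p)-g(x)$.

On polynomials, Taylor's formula reads $1+\Delta=\exp(p\frac{d}{dx})$. Taking the logarithm, which is a finite series here, gives
$$p\,g'(0)=\sum_{k=1}^d\frac{(-1)^{k+1}}k\Delta^kg(0).$$
The bias consists of the terms with $k>L$. To bound them, define $W_i$ and $X_I$ for all hash values up to $P\ge d$. Any $k$ given values are all hit by disputed elements with probability at most $(pd)^k$. So $|\Delta^kg(0)|\le(2pd)^k$, and the bias is at most
$$P\sum_{k>L}(2pd)^k\le2d\sum_{k>L}8^{1-k}\le d/m.\qquad\square$$

**Lemma 2 (Variance).** *For fully random $h$, the standard deviation of $\hat\Phi$ is at most $(19d+12\Gamma N)/\sqrt m$.*

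*Proof.* We use the Efron–Stein inequality [3] in the form $\operatorname{Var}F\le\sum_{u\in D}E(F-F_u)^2$. It holds whenever $F_u$ does not depend on $h(u)$. We take $F_u$ to be the value of $F$ when $u$ is deleted.

Let $k\ge2$ and $F=n_kT_k$. Deleting $u$ affects only the set $I$ containing $h(u)$, and changes $X_I$ by at most $2^k$. A change requires that $h(u)\le m$ and that other disputed elements hit the other $k-1$ buckets of $I$. This has probability at most $pm(pd)^{k-1}$, so $\operatorname{Var}F\le m(4pd)^k$. As $kn_k\ge m/2$, the standard deviation of $PT_k/k$ is at most
$$\frac{2P}{\sqrt m}(4pd)^{k/2}\le\frac{8d}{\sqrt m}\,2^{2-k}.$$
These bounds sum to at most $16d/\sqrt m$.

For $k=1$, write $mT_1=F'+F''$, where $F'=\sum_{u\in D,\,h(u)\le m}\phi(v(u))$. If $P=m$, then $F'$ is constant. Otherwise $P<64\Gamma N$ and $\operatorname{Var}F'\le dpm$, so $PF'/m$ has standard deviation at most $\sqrt{dP/m}\le12\Gamma N/\sqrt m$.

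Deleting $u$ changes $F''$ by at most 3, and only if $u$ shares a bucket with another disputed element. Hence $\operatorname{Var}F''\le9m(pd)^2$, and $PF''/m$ has standard deviation at most $3d/\sqrt m$. Adding the standard deviations proves the lemma. $\square$

**Lemma 3 (Limited independence).** *Replacing a fully random $h$ by an $11L$-wise independent one changes $E(\hat\Phi-\Phi)^2$ by at most $3d^2/m$.*

*Proof.* Let $\kappa=11L$, and let $\Psi$ be one of the variables $X_I$ or $X_IX_{I'}$. It involves at most $2L$ buckets, and $|\Psi|\le4^L$. View it as a function of the set $H$ of pairs $(u,h(u))$, $u\in D$, that fall in these buckets. Möbius inversion gives $\Psi(H)=\sum_{T\subseteq H}c_T$, with coefficients that do not depend on $h$.

Fix an order on pairs, and group the sets $T$ of size at least $\kappa$ by their first $\kappa$ members $T_0$. Let $H'$ be the part of $H$ after $T_0$. The group of $T_0$ sums to
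$$\sum_{S\subseteq T_0}(-1)^{|T_0\setminus S|}\Psi(S\cup H').$$
So discarding all terms with $|T|\ge\kappa$ causes an error of at most $4^L2^\kappa\binom{|H|}\kappa$.

The remaining terms have the same expectation under both distributions of $h$. Under both, $E\binom{|H|}\kappa\le(2eLpd/\kappa)^\kappa\le(pd/2)^\kappa$. Therefore $E\Psi$ changes by at most
$$2\cdot4^L(pd)^\kappa\le\frac{(pd)^2}{mL^2}.$$
The coefficients of the $X_I$ in $\hat\Phi$ have absolute sum at most $PL$. Hence $E\hat\Phi^2$ changes by at most $d^2/m$, and $E\hat\Phi$ by at most $d/m$. Finally, $|\Phi|\le d$. $\square$

**Theorem 2 (Accuracy of one block).** *If $h$ is $11L$-wise independent, then for any fixed weight, $|\hat\Phi-\Phi|\le\epsilon|A_1|/8$ with probability at least $\frac{15}{16}$.*

*Proof.* Lemmas 1–3 and $d\le2\Gamma N$ give
$$E(\hat\Phi-\Phi)^2\le(52^2+12)\,\Gamma^2N^2/m\le(53\Gamma N)^2/m.$$
By Markov's inequality, with probability at least $\frac{15}{16}$ the error is at most $212\Gamma N/\sqrt m\le848\Gamma|A_1|/\sqrt m\le\epsilon|A_1|/8$. $\square$

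**Size of the fingerprint:** When $\gamma$ is much smaller than $\Gamma$, two sets differ in few counters. We exploit this with the expander codes of Sipser and Spielman [22].

**Lemma 4 (Recovering a sparse difference).** *For $q\in\{2,3\}$ and integers $1\le w\le m$, there is a linear map on $\mathbb F_q^m$ with $O(w\log\frac{2m}w)$ outputs, from which every vector with at most $w$ nonzero entries can be recovered in polynomial time.*

*Proof.* If $2w>m$, use the identity. Otherwise there is a bipartite graph with $m$ left vertices of degree $\Lambda=O(\log\frac{2m}w)$ and $O(w\Lambda)$ right vertices, in which every nonempty left set $S$ of size at most $2w$ has more than $\frac34\Lambda|S|$ neighbors (see [9]). Such an $S$ has more than $\Lambda|S|/2$ neighbors that are adjacent to exactly one of its members. Each output is the sum of the adjacent entries.

Start from the guess zero, and repeatedly change one entry so as to reduce the number of mismatched outputs. This number is initially at most $w\Lambda$, so the number of wrong entries never reaches $2w$. While wrong entries remain, one of them is the only wrong neighbor of more than $\Lambda/2$ outputs, and correcting it is a valid step. The process therefore reaches the true vector within $w\Lambda$ steps. $\square$

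**Theorem 3 (Fingerprints for many similar streams).** *Let $\frac12\le s\le t<1$ and $\epsilon\le\gamma$. There are fingerprints of size (1) with the following properties.*

1. *For every $(t,s)$-similar family of $r\le2^{\gamma\Gamma/\epsilon^2}$ sets and every $f$, they give $\mu_f$ within $\epsilon/2$ with probability at least $1-\delta$. In particular, they give $J$ with relative error $\epsilon$.*
2. *If $s=t$, the size is $O(\frac{(1-t)^2}{\epsilon^2}\log\frac1\delta)$ and $r$ is unrestricted.*
3. *An element costs $O(1)$ worst-case time in each of $O(\log\frac1\delta)$ blocks. Final compression and estimation take time polynomial in $r$, $1/\epsilon$ and $\log\frac1\delta$, counting an evaluation of $f$ as one step.*

*Proof.* The counters determine $\hat\Phi/P$. To convert this to $\hat\Phi/|A_1|$, each set stores $P/|A|$ for both of its parameters, with relative error $\epsilon/(20\Gamma)$. If $2\Gamma N\ge1$, this ratio lies in $[32\Gamma,256\Gamma m]$ and takes $O(\log m)$ bits, which is within (1). If $2\Gamma N<1$, then $d=0$ and $\hat\Phi=0$, so the ratio is not needed.

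On the event of Theorem 2 we have $|\hat\Phi|/|A_1|\le2\Gamma+\epsilon/8$, so rounding adds an error of at most $\epsilon/8$. Applying Theorem 2 to both weights of Theorem 1, a block succeeds with probability at least $\frac{14}{16}$. For $s=t$ we store the counters as they are. Nothing so far depends on $r$, which proves part 2.

For $s<t$, we store the image of the counters under Lemma 4 with $w=\lceil\gamma m/\Gamma\rceil$. This takes $O(\frac{\gamma\Gamma}{\epsilon^2}\log\frac{2\Gamma}\gamma)$ bits per block. Let $Z_j$ count the elements of $A_1\triangle A_j$ that are mapped to buckets. By linearity, $a(A_j)-a(A_1)$ is recovered whenever $Z_j\le w$. By (2), $EZ_j\le2\gamma Nm/P\le w/16$.

Let $k=\lceil\gamma\Gamma/\epsilon^2\rceil+4\le w$, and take $h$ to be $k$-wise independent as well. Then
$$\Pr[Z_j\ge w]\le\frac{E\binom{Z_j}k}{\binom wk}\le\Big(\frac e{16}\Big)^k\le\frac1{16r}.$$
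All differences are thus recovered with probability at least $\frac{15}{16}$, and the block succeeds with probability at least $\frac{13}{16}$. Taking the median proves part 1.

In each block an element requires one hash evaluation and at most one increment. For some constant $c>0$, there are $|U|^c$-wise independent families with constant evaluation time [21], and we may enlarge $U$ to size $\mathrm{poly}(1/\epsilon)$ if necessary. The estimator evaluates the weight at most $\sum_kn_k2^k=O(m^2)$ times. This proves part 3. $\square$

## 5. A Matching Lower Bound

We construct two distributions on families that have different joint similarity, although each single set has the same distribution under both. Assume $\epsilon\le\Gamma/2000$, and in this section put
$$r=\lfloor\Gamma/\gamma\rfloor+1,\qquad p=\frac1{4r},\qquad\theta=\frac{1000\epsilon}\Gamma\le\frac12 .$$

**Definition 4 (Hard distributions).** On $\{0,1\}^r$, let $\nu_0$ have independent $\mathrm{Ber}(p)$ coordinates. Let $\nu_1$ give the zero vector with probability $\frac12$, and independent $\mathrm{Ber}(2p)$ coordinates otherwise. Let $\nu_\theta=(1-\theta)\nu_0+\theta\nu_1$.

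Every coordinate is $\mathrm{Ber}(p)$ under all three distributions. Information and divergence are measured in nats.

**Lemma 5 (One fingerprint reveals little about the other sets).** *Draw the columns of a matrix with $r$ rows independently from $\nu_\theta$. Let $X$ be one row, $Y$ the remaining rows, and $F$ a function of $X$. Then $I(F;Y)\le\lambda I(F;X)$, where $\lambda=2\theta^2/\ln(2r)$.*

*Proof.* First consider one column. Let $\pi=\mathrm{Ber}(p)^{r-1}$ and $\pi'=\mathrm{Ber}(2p)^{r-1}$, and let $\pi_0$ be the point mass at zero. The laws of $Y$ given $X=1$ and given $X=0$ differ by
$$\frac{\theta}{2(1-p)}(\pi'-\pi_0).$$
The law of $Y$ is at least $\pi/2$ pointwise, and
$$\sum\frac{\pi'^2}\pi=\sum\frac{\pi_0^2}\pi=(1-p)^{1-r}\le\frac43 .$$
Suppose the law of $X$ is changed to $\mathrm{Ber}(q)$. The divergence of the new law of $Y$ from the old one is at most their $\chi^2$ divergence, which is at most
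$$(q-p)^2\,\frac{\theta^2}{4(1-p)^2}\cdot2\cdot\frac83\le2\theta^2(q-p)^2 .$$
The refined Pinsker inequality [18] states that for $p<\frac12$ and all $q$,
$$\mathrm{KL}(\mathrm{Ber}(q)\,\|\,\mathrm{Ber}(p))\ge\frac{(q-p)^2}{1-2p}\ln\frac{1-p}p.$$
For our $p$ this is at least $(q-p)^2\ln(2r)$. Averaging over the values of $Z$, we get $I(Z;Y)\le\lambda I(Z;X)$ for every Markov chain $Z-X-Y$.

For many columns, indexed by $a$, independence and the chain rule give
$$I(F;Y)=\sum_aI(F,Y_{<a};Y_a)\le\sum_aI(F,X_{<a};Y_a)\le\lambda\sum_aI(F,X_{<a};X_a)=\lambda I(F;X).$$
The two inequalities use the Markov chains $Y_{<a}-(F,X_{<a})-Y_a$ and $(F,X_{<a})-X_a-Y_a$. $\square$

**Theorem 4 (Optimality of the size).** *Let $\frac12\le s\le t<1$ and $\epsilon\le\Gamma/2000$, and let $|U|$ be sufficiently large in terms of $t,s,\epsilon,\delta$. Suppose that $B$-bit fingerprints give $J$ with relative error $\epsilon$ and failure probability $\delta$ for all $(t,s)$-similar families of $\lfloor\Gamma/\gamma\rfloor+1$ sets. Then*
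$$B=\Omega\Big(\frac{\gamma\Gamma}{\epsilon^2}\log\frac{2\Gamma}\gamma\log\frac1\delta\Big).$$
*No restriction is placed on running time or shared randomness.*

*Proof.* Give all sets $n$ common elements. Add $\lfloor\Gamma n\rfloor$ further elements, with membership vectors drawn independently from $\nu_x$, where $x\in\{0,\theta\}$. Always $J\ge1/(1+\Gamma)\ge s$. Since $2p\Gamma<\gamma/2$, the law of large numbers shows that the family is $(t,s)$-similar with probability tending to one as $n\to\infty$. It also shows that $J$ converges in probability to
$$J_x=\frac{1+\Gamma\nu_x(\mathbf 1)}{1+\Gamma(1-\nu_x(\mathbf 0))}.$$
We have $\nu_1(\mathbf 1)\ge\nu_0(\mathbf 1)$. Taylor's theorem gives
$$\nu_1(\mathbf 0)-\nu_0(\mathbf 0)=\frac{1+(1-2p)^r}2-(1-p)^r\ge\frac{p^2}2r(r-1)(1-2p)^{r-2}\ge\frac1{128}.$$
Thus $J_\theta/J_0\ge1+\Gamma\theta/192>1+5\epsilon>\frac{1+\epsilon}{1-\epsilon}$.

For large $n$, the fingerprints and the random bits therefore identify $x$ with error probability at most $\delta'=1.2\delta$ in each case. By data processing, the divergence between their joint laws in the two cases is at least
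$$(1-2\delta')\ln\frac{1-\delta'}{\delta'}=\Omega\Big(\log\frac1\delta\Big).$$

Now fix all random bits of the algorithm. Under $\nu_0$ the fingerprints $F_1,\dots,F_r$ are independent, and they have the same marginals as under $\nu_\theta$. So the divergence of their law under $\nu_\theta$ from their law under $\nu_0$ equals $\sum_jI(F_j;F_{<j})$, computed under $\nu_\theta$. By Lemma 5 this is at most $r\lambda B\ln2$. Averaging over the random bits yields
$$B=\Omega\Big(\frac{\ln(2r)}{r\theta^2}\log\frac1\delta\Big).$$
Substituting $\theta$ and using $\Gamma/\gamma<r\le2\Gamma/\gamma$ completes the proof. $\square$

**Corollary 1 (Pairwise similarity alone).** *Let $2\le r\le\frac1{2(1-t)}$ and $\epsilon\le\frac{1-t}{2000}$, and let $U$ be sufficiently large. The optimal fingerprint size for the joint similarity of $r$ pairwise $t$-similar streams is $\Theta(r\log r\cdot\frac{(1-t)^2}{\epsilon^2}\log\frac1\delta)$.*

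*Proof.* Every disputed element lies in some $A_1\triangle A_j$, so $1-J\le(r-1)\gamma$. Apply Theorems 3 and 4 with $\Gamma=(r-1)\gamma$, noting that $\log_2r\le r-1\le\gamma\Gamma/\epsilon^2$. $\square$

## 6. Reducing the Leading Constant

Let $Q(z)$ be the probability that a standard normal variable exceeds $z$ in absolute value. Define $z_\delta$ by $Q(z_\delta)=\delta$, so that $z_\delta^2\sim2\ln\frac1\delta$ as $\delta\to0$. We use the elementary bounds
$$z_\delta>0.9,\qquad\delta\ge\tfrac14e^{-z_\delta^2},\qquad Q((1+\beta)z_\delta)\le e^{-\beta z_\delta^2}\delta\le(1-\tfrac\beta2)\delta\quad(0<\beta\le1).\tag{3}$$

For comparison, suppose that two streams are summarized by $m$ parity bits, each receiving a Poisson number of disputed elements with mean $x/2$. The usual logarithmic estimate of $d$ has relative variance asymptotic to $(e^{2x}-1)/(x^2m)$. Even for the best $x$, such a sketch needs $(6.17\ldots)\,z_\delta^2\gamma^2/\epsilon^2$ bits as $\gamma$ and $\epsilon/\gamma$ tend to zero. We lower the constant to $4.92$, and obtain it for many streams as well.

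**Lemma 6 (Normal tails).** *For every $\beta>0$ there is $c>0$ with the following property. Let $Z$ be a sum of independent centered variables of absolute value at most $b$, with $\operatorname{Var}Z\le\sigma^2$. If $z\ge0.9$ and $zb\le c\sigma$, then $\Pr[|Z|>(1+\beta)z\sigma]\le Q(z)$.*

*Proof.* For small $c$, Bernstein's inequality bounds the probability by $2e^{-(1+\beta)z^2/2}$. This is at most $Q(z)$ once $z$ exceeds some $z_0(\beta)$. Now let $z\le z_0$. If $\operatorname{Var}Z\le Q(z_0)\sigma^2/2$, Chebyshev's inequality suffices. Otherwise the Berry–Esseen theorem bounds the probability by $Q((1+\beta)z)+O_\beta(c)$, which is at most $Q(z)$ throughout $[0.9,z_0]$ for small $c$. $\square$

**Theorem 5 (A smaller constant).** *There is $c>0$ such that the following holds with fully random shared hash functions. Let $\gamma\le c$, $\epsilon\le c\gamma$ and $\log_2r\le c\gamma^2/\epsilon^2$. Then fingerprints of at most*
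$$4.92\,z_\delta^2\,\frac{(1-t)^2}{\epsilon^2}$$
*bits give the joint similarity of any $r$ streams with $J\ge t$, with relative error $\epsilon$ and failure probability $\delta$. Fingerprinting $A$ takes expected time $O(|A|\log\frac1\delta)+\mathrm{poly}(\frac1\epsilon,\log\frac1\delta)$, and estimation takes polynomial time.*

*Proof.* Write $\eta=\epsilon/\gamma$ and $z=z_\delta$. Fix a small $\beta>0$, and let $R=\lceil1/\beta\rceil$. Asymptotic notation refers to $c\to0$ with $\beta$ fixed, uniformly in $\delta$ and $r$. Let $m$ be the least multiple of a constant $n_0$, chosen below, with
$$Rm\ge4(e-1)(1+\beta)^6z^2/\eta^2 .$$

*Blocks.* Level $\ell\in\mathbb Z$ has scale $M_\ell=t^{-\ell}$ and $m$ bits, initially zero. At this level each element flips a Poisson number of uniformly random bits, with mean $m/(4M_\ell)$. These choices are shared, and they are independent across elements and levels.

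Let $\ell(A)$ be the least level with $M_\ell\ge\gamma|A|/t$. The set $A$ builds levels $\ell(A),\dots,\ell(A)+R$, which takes $O(m/\gamma)$ flips in expectation. The sizes in the family differ by a factor of at most $1/t$, so the $\ell(A_j)$ differ by at most one. Hence the $R$ levels starting at $\max_j\ell(A_j)$ are common to all sets. On these levels,
$$d\le M_\ell\le M:=t^{-R-1}\gamma|A_\cup|.$$

*Compression.* At a common level, the difference between the blocks of $A_j$ and $A_1$ has independent bits, each with mean at most $p_0=(1-e^{-1/2})/2$. We compress with a concatenated linear code [6, 13]. Choose $\zeta>0$ so that Lemma 4 with $w=\lceil\zeta m\rceil$ uses at most $\beta m$ bits, and store these bits. Also cut the block into pieces of length $n_0$. Store the image of each piece under its own shared random matrix with $\lceil(H(p_0+\beta)+\beta)n_0\rceil$ rows, where $H$ is the binary entropy in bits.

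Decode each piece of a difference to a vector of weight at most $(p_0+\beta)n_0$ that has the right image. Pieces fail independently, each with probability at most $e^{-2\beta^2n_0}+2^{-\beta n_0}$. Choose $n_0\ge1/\beta$ so that this is at most $\zeta/2$. Except with probability $e^{-\zeta^2m/(2n_0)}$, at most $\zeta m$ positions are wrong, and Lemma 4 corrects them. By (3) and the bound on $r$, all differences at all common levels are recovered except with probability $o(\delta)$.

*Estimating $d$.* We use random parities to detect disagreement, as in [20]. Let $S$ be a uniformly random subset of $\{1,\dots,r\}$ of even size. Let $O_S$ consist of the elements that lie in an odd number of the sets $A_j$, $j\in S$. An undisputed element is never in $O_S$, and a disputed one is in $O_S$ with probability exactly $\frac12$.

Fix a common level. Let $\chi_S(i)$ be $-1$ raised to the sum of the $i$th bits of the sets indexed by $S$. Since $|S|$ is even, the recovered differences determine it. Its mean is
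$$\rho_S=e^{-|O_S|/(2M_\ell)}\ge e^{-1/2},\qquad\text{so}\qquad d=-4M_\ell\,E_S\ln\rho_S .$$
Let $\hat\rho_S=\frac1m\sum_i\chi_S(i)$. Let $\psi$ equal $\ln$ on $[\frac12,1]$, continued along its tangent line below $\frac12$. Put $\hat d_\ell=-4M_\ell E_S\psi(\hat\rho_S)$. Since $\psi'$ is 4-Lipschitz,
$$\Big|\hat d_\ell-d+\frac{4M_\ell}m\sum_iY_i\Big|\le8M_\ell\,E_S(\hat\rho_S-\rho_S)^2,\qquad Y_i=E_S\frac{\chi_S(i)}{\rho_S}-1.\tag{4}$$
The $Y_i$ are independent and centered, with $|Y_i|\le3$. Let $S'$ be an independent copy of $S$. We have $\chi_S\chi_{S'}=\chi_{S\triangle S'}$ and $O_{S\triangle S'}=O_S\triangle O_{S'}$. Using $e^x-1\le(e-1)x$ on $[0,1]$,
$$\operatorname{Var}Y_i=E_{S,S'}\,e^{|O_S\cap O_{S'}|/M_\ell}-1\le(e-1)\frac{d}{4M_\ell}\le\frac{e-1}4 .$$
This bound does not depend on $r$.

Let $\hat d$ be the average of $\hat d_\ell$ over the $R$ levels. The averaged linear term in (4) has summands bounded by $12M/(Rm)$ and variance at most $\sigma^2=4(e-1)M^2/(Rm)$. Apply Lemma 6 at $(1+\beta)z$, together with (3). Except with probability $(1-\beta/2)\delta$, this term has absolute value at most
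$$(1+\beta)^2z\sigma\le\frac{\eta M}{1+\beta}.$$

For the remainder, Hoeffding's inequality gives $\Pr[|\hat\rho_S-\rho_S|>x]\le2e^{-mx^2/2}$, and so $Ee^{m(\hat\rho_S-\rho_S)^2/4}\le3$. By Jensen's inequality, the same moment bound holds for the average of $(\hat\rho_S-\rho_S)^2$ over $S$ and the levels. That average exceeds $\eta^{3/2}$ with probability at most $3e^{-m\eta^{3/2}/4}=o(\delta)$.

To compute $E_S$ in polynomial time, average over $m^2$ independent choices of $S$. As $\psi$ is bounded on $[-1,1]$, Hoeffding's inequality shows that this changes $\hat d$ by $O(\eta^{3/2}M)$, except with probability $o(\delta)$. Since $M=(1+o(1))\gamma|A_\cup|$, we conclude that
$$\frac{|\hat d-d|}{|A_\cup|}\le(1+o(1))\frac{\epsilon}{1+\beta}.$$

*Normalizing.* We have $1-J=\frac d{|A_1|}\cdot\frac{|A_1|}{|A_\cup|}$. Each set stores $\ell(A)\bmod3$, and it stores $M_{\ell(A)}/(\gamma|A|)$ with relative error $\eta^2$. These $O(\log\frac1\eta)$ bits align the levels and give $\hat d/|A_1|$.

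The second factor is $\mu_f$ for $f(b)=b_1$. We estimate it by Theorem 3 with $s=t$, accuracy $\min(\gamma,\eta\sqrt\gamma)$ and failure probability $\beta\delta/4$. This costs $O((1+\gamma/\eta^2)z^2)=o(z^2/\eta^2)$ bits.

Both normalizations have relative error $o(\eta)$, and they multiply a quantity of order $\gamma$. The final error is therefore at most $(1+o(1))\epsilon/(1+\beta)\le\epsilon t\le\epsilon J$. The total failure probability is at most $(1-\beta/4+o(1))\delta\le\delta$.

*Size.* The fingerprint has at most $(R+1)m\,(H(p_0+\beta)+3\beta)+o(z^2/\eta^2)$ bits. As $c\to0$ and then $\beta\to0$, the coefficient of $z^2/\eta^2$ tends to
$$4(e-1)\,H\Big(\frac{1-e^{-1/2}}2\Big)=4.916\ldots$$
Choosing $\beta$, and then $c$, small enough proves the theorem. $\square$

## 7. Conclusions

Any number of jointly $t$-similar streams can be compared with fingerprints of the order of size needed for two. If similarity is promised only for pairs, comparing $r$ streams costs an additional factor $\Theta(r\log r)$ in the range of Corollary 1. Both facts are cases of the bound (1), which Theorem 4 shows to be tight for small $\epsilon$.

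Three questions remain. We do not claim that the constant in Theorem 5 is optimal, and our proof reaches it only for very small $\gamma$ and $\epsilon/\gamma$. What is the best constant? What size is needed when $s<t$ and the family has more than $2^{\gamma\Gamma/\epsilon^2}$ members? And what replaces (1) when the joint similarity is small, although every pair is close?

## References

[1] Ahlswede, R., Gács, P., 1976. Spreading of sets in product spaces and hypercontraction of the Markov operator. Annals of Probability 4.

[2] Bachrach, Y., Porat, E., 2015. Fingerprints for highly similar streams. Information and Computation 244, 113–121.

[3] Boucheron, S., Lugosi, G., Massart, P., 2013. Concentration Inequalities. Oxford University Press.

[4] Braverman, M., Oshman, R., 2015. On information complexity in the broadcast model. In: PODC.

[5] Buchmann, B., Grübel, R., 2003. Decompounding: an estimation problem for Poisson random sums. Annals of Statistics 31.

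[6] Forney, G. D., 1966. Concatenated Codes. MIT Press.

[7] Ganguly, S., Garofalakis, M., Rastogi, R., 2003. Processing set expressions over continuous update streams. In: SIGMOD.

[8] Hadar, U., Liu, J., Polyanskiy, Y., Shayevitz, O., 2019. Communication complexity of estimating correlations. In: STOC.

[9] Jafarpour, S., Xu, W., Hassibi, B., Calderbank, R., 2009. Efficient and robust compressed sensing using optimized expander graphs. IEEE Transactions on Information Theory 55.

[10] Jayram, T. S., Woodruff, D. P., 2013. Optimal bounds for Johnson–Lindenstrauss transforms and streaming problems with subconstant error. ACM Transactions on Algorithms 9.

[11] Kane, D. M., Nelson, J., Woodruff, D. P., 2010. An optimal algorithm for the distinct elements problem. In: PODS.

[12] Klausen, J., Pagh, R., Walzer, S., 2026. Stuffed IBLTs: optimal linear multiset sketches. arXiv:2609.17487.

[13] Körner, J., Marton, K., 1979. How to encode the modulo-two sum of binary sources. IEEE Transactions on Information Theory 25.

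[14] Kushilevitz, E., Ostrovsky, R., Rabani, Y., 2000. Efficient search for approximate nearest neighbor in high dimensional spaces. SIAM Journal on Computing 30.

[15] Li, P., König, A. C., Gui, W., 2010. b-Bit minwise hashing for estimating three-way similarities. In: NIPS.

[16] Mitzenmacher, M., Pagh, R., 2018. Simple multi-party set reconciliation. Distributed Computing 31.

[17] Mitzenmacher, M., Pagh, R., Pham, N., 2014. Efficient estimation for high similarities using odd sketches. In: WWW.

[18] Ordentlich, E., Weinberger, M. J., 2005. A distribution dependent refinement of Pinsker's inequality. IEEE Transactions on Information Theory 51.

[19] Pagh, R., Stöckel, M., Woodruff, D. P., 2014. Is min-wise hashing optimal for summarizing set intersection? In: PODS.

[20] Razborov, A. A., 1987. Lower bounds on the size of bounded depth circuits over a complete basis with logical addition. Mathematical Notes 41.

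[21] Siegel, A., 2004. On universal classes of extremely random constant-time hash functions. SIAM Journal on Computing 33.

[22] Sipser, M., Spielman, D. A., 1996. Expander codes. IEEE Transactions on Information Theory 42.

[23] Wang, D., 2025. Harmonic decomposition in data sketches. In: STOC.

[24] Woodruff, D. P., Zhang, Q., 2014. An optimal lower bound for distinct elements in the message passing model. In: SODA.

[25] Xiao, Q., et al. Multi-resolution odd sketch for mining extended Jaccard similarity of dynamic streaming sets. IEEE Transactions on Network Science and Engineering.
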